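# The Reference Overhead of Forecasting Corpus-Sampling Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much text is needed to know how far a predictor would move if its corpus were collected again? A direct measurement takes two corpora of $n$ sources. We determine how small a single reference corpus can be when the predictor is arbitrary, for example a trained neural network, and disagreement is a squared Hilbert-space distance. We assume that sources are iid and that the disagreement has sub-Gaussian relative fluctuations of size $V^{-1/2}$, for a known $V\le n$. With $(1+\delta)n$ reference sources, large $V$, and $\delta$ below a fixed constant, the minimax relative error is $V^{-\Theta(\delta)}$, up to constant factors. As $V\to\infty$, uniformly consistent forecasting is therefore possible exactly when the reference exceeds one corpus by $\omega(n/\log V)$ sources. The forecast reweights fits on overlapping corpora and extrapolates to zero overlap. It is not computationally efficient. The matching lower bound uses a constructed predictor and holds against every forecast.

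## 1 Introduction and Related Work

Two predictors trained on independent corpora give different outputs. Krishna (2026) asks whether the size of this difference can be forecast from a separate reference corpus. For a smoothed count-based reconstructor with a fixed vocabulary, that paper derives a first-order formula. Its experiments leave two questions open. The count-based forecasts miss the size response of neural disagreement, so it is unclear whether a general predictor admits a forecast at all. The best method also changes when the reference size $m$ passes the target size $n$, and the paper cautions that it has not established $m=n$ as a general threshold.

We answer both questions at the level of sample size. The threshold is $m=n$ to first order. Beyond it, a general predictor requires an overhead $m-n$, whose order we determine.

The overhead depends on how tightly the disagreement concentrates. We measure this by a number $V\le n$, which plays the role of an effective number of degrees of freedom. Some concentration is unavoidable, since no forecast can track a quantity that varies substantially between corpus pairs. We assume iid sources and Hilbert-valued outputs. We do not assume that the predictor is smooth, stable, bounded, or symmetric.

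**Contributions.** **(1)** For $0<\delta\le1$ and known $V$, we construct a forecast from $(1+\delta)n$ sources with relative error $CV^{-c\delta}$ (Theorem 1). It treats training as a black box and uses exponentially many fits. The constants are absolute, so $\delta$ may tend to zero.

**(2)** For small $\delta$ and large $V$, we construct a predictor for which every forecast has worst-case relative error at least $cV^{-C\delta}$ (Theorem 2). This holds even with full knowledge of the predictor and unlimited computation.

**(3)** The overhead for relative error $\gamma$ is therefore $\Theta(n\log(1/\gamma)/\log V)$ when $V^{-c}\le\gamma\le c$ (Corollary 3). If $V$ is a power of $n$, an overhead of order $n/\log n$ is necessary and sufficient for a small fixed error. If $V$ may grow arbitrarily slowly, a fixed fraction of a corpus is necessary and sufficient for consistency.

**Related work.** Expected disagreement is twice the sampling variance of the predictor. Classical consistency results for the jackknife rest on approximate linearity (Shao and Wu, 1989). The jackknife and the bootstrap can both fail already in high-dimensional regression (El Karoui and Purdom, 2018; Clarté et al., 2024). For a general statistic, disjoint subsamples give an unbiased variance estimate, but they require $m\ge2n$ (Wang and Lindsay, 2014; Xu, Zhu and Shao, 2022). Our results concern $m/n$ near one, where any two training subsets share almost all their sources.

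Bagging makes any bounded algorithm insensitive to the removal of a typical observation (Soloff, Barber and Willett, 2024; Barber and Samworth, 2026). We need concentration under resampling of the whole reference, which bagging alone does not provide. We obtain it from a soft minimum followed by a soft maximum, in the spirit of the regularization of Lasry and Lions (1986).

Our extrapolation step belongs to the tradition of unseen-species prediction (Good and Toulmin, 1956; Orlitsky, Suresh and Wu, 2016). Its complex-analytic mechanism is the one used for lossy population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017).

The lower bound uses an inequality of Coppersmith and Rivlin (1992) in the way that Buhrman et al. (1999) do. It also uses the duality between polynomial approximation and indistinguishability (Bogdanov et al., 2016), parity secret sharing, and a second-moment bound for a planted item. These tools are standard. The new ingredient is a family of decoys that are common in the reference but rarely affect the predictor.

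## 2 Predictor and Forecasting Target

Sources are iid from an unknown population $P$, with arbitrary dependence inside a source. A predictor is a measurable map $f$ from ordered corpora of $n$ sources to a separable real Hilbert space $H$. For independent corpora $A$ and $B$, define
$$
D_{A,B}=\|f(A)-f(B)\|^2 .
$$
In masked reconstruction, $f(A)$ lists the output vectors on the evaluation inputs, and the norm averages over hidden positions and chunks. As in Krishna (2026), the evaluation inputs, auxiliary data, and shared training seed are held fixed.

A forecast $F$ is computed from $m$ reference sources, independent of $A$ and $B$. It may depend on $f$, but not on $P$. It has *relative error at most* $\gamma$ when $|F-D_{A,B}|\le\gamma D_{A,B}$.

**Concentration level.** We call $(f,P)$ *$V$-concentrated* if there is a number $\Delta>0$ such that
$$
\Pr\{|D_{A,B}/\Delta-1|>t\}\le2e^{-Vt^2},\qquad 0\le t\le1. \tag{1}
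$$
The forecast is given $V$ but not $\Delta$, which may be arbitrarily small. Condition (1) concerns only independent corpora. No separate assumption is made about overlapping ones.

For example, suppose that replacing one source changes $D_{A,B}$ by at most $\tau\,\mathbb ED_{A,B}/n$. Then McDiarmid's inequality gives (1) with $V=n/\tau^2$.

Conversely, suppose that some forecast has relative error at most $\epsilon\le1/2$ with probability at least $1-\epsilon$. Conditioning on its value shows that some constant does too. Unless that constant is zero, (1) holds with $V=\log(1/\epsilon)$. Apart from this degenerate case, consistency requires $V\to\infty$ at every reference size.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 3 Overhead Law and Reference Correction

### 3.1 The overhead law

**Theorem 1 (Forecast for an arbitrary predictor).** *Let $1\le V\le n$ and $m=(1+\delta)n$, with $0<\delta\le1$. There is a forecast $F$ such that every $V$-concentrated pair $(f,P)$ satisfies*
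$$
\Pr\{|F-D_{A,B}|>CV^{-c\delta}D_{A,B}\}\le CV^{-c}.
$$
*Besides $n$, $m$, and $V$, the forecast uses only the distances between fits on $n$-tuples of distinct reference sources.*

**Theorem 2 (Matching lower bound).** *There are absolute constants $\delta_0,V_0>0$ with the following property. Let $V_0\le V\le n$, $0\le\delta\le\delta_0$, and $m\le(1+\delta)n$. There is a bounded predictor $f$ on a finite source space such that every forecast $F$, possibly randomized, satisfies*
$$
\Pr\{|F-D_{A,B}|>cV^{-C\delta}D_{A,B}\}\ge\tfrac13
$$
*for some population $P$ with $(f,P)$ $V$-concentrated.*

**Corollary 3 (Reference overhead).**

1. *Let $V=V_n\to\infty$ with $V\le n$. The relative error can be made to tend to zero in probability, uniformly over $V$-concentrated pairs, if and only if*
$$
\frac{(m-n)\log V}{n}\longrightarrow\infty .
$$
2. *Let $1\le V\le n$ and $V^{-c}\le\gamma\le c$. The least $m$ that permits relative error at most $\gamma$ with probability $3/4$, for all $V$-concentrated pairs, is*
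$$
m=n+\Theta\!\left(\frac{n\log(1/\gamma)}{\log V}\right).
$$

In particular, for each sequence $m=n+o(n)$ there is a sequence $V\to\infty$ for which no forecast is uniformly consistent.

The rest of this section constructs the forecast. Appendix A proves its properties, and Appendix B proves Theorem 2 and Corollary 3.

### 3.2 Forecast from overlapping corpora

Let $g$ be a Hilbert-valued function of $N$ sources with $\|g\|\le1$. Form $S'$ from an iid sample $S$ by independently keeping each source with probability $\rho$ and otherwise redrawing it. The decomposition of Hoeffding (1948) gives
$$
\mathbb E\langle g(S),g(S')\rangle=\sum_{i=0}^NW_i\rho^i,
\qquad W_i\ge0,\quad \sum_iW_i\le1,\quad W_0=\|\mathbb Eg\|^2. \tag{2}
$$
Independent corpora correspond to $\rho=0$. A small overhead gives access only to $\rho$ near one.

**Proposition 4 (Extrapolation in overlap).** *For $0<h\le1/2$ and an integer $k\ge1$, put*
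$$
\rho_j=1-\frac h2\Bigl(1+\frac jk\Bigr),\qquad
c_j=(1-\rho_j^2)\prod_{l\ne j}\frac{\rho_l(1-\rho_l\rho_j)}{\rho_l-\rho_j},
\qquad 0\le j,l\le k.
$$
*Then $\sum_j|c_j|\le22^k$, and every integer $i\ge0$ satisfies*
$$
\Bigl|\sum_jc_j\rho_j^i-\mathbf 1\{i=0\}\Bigr|\le e^{-hk/2}.
$$

### 3.3 Correcting finite-reference fluctuations

Proposition 4 amplifies noise, and (1) does not make overlapping inner products concentrate. Suppose, for example, that independent fits are orthogonal unit vectors, so that $D_{A,B}=2$. Multiplying each fit by a data-dependent sign leaves $D_{A,B}$ unchanged but can randomize the inner products of overlapping fits. We remove such fluctuations by reweighting.

For each set $I$ of reference indices, let $\varphi(I)$ be a vector of norm at most one that depends only on the sources in $I$. Fix $p,\beta\in(0,1)$. Let $Q_U$ be the law of a random subset of $U$ that omits each element independently with probability $p$. Define
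$$
\begin{aligned}
\Phi(J,u)&=\min_\nu\bigl\{\|\mathbb E_{I\sim\nu}\varphi(I)-u\|^2+\beta^2\,\mathrm{KL}(\nu\|Q_J)\bigr\},\\
\Psi(U,u)&=\beta\log\mathbb E_{J\sim Q_U}e^{\Phi(J,u)/\beta},\\
g(U)&=2\operatorname*{arg\,min}_u\bigl\{\|u\|^2+\Psi(U,u)\bigr\},
\end{aligned} \tag{3}
$$
where $\nu$ ranges over distributions on subsets of $J$.

**Proposition 5 (Concentration by reweighting).** *The following hold for every $\varphi$ as above and every population.*

1. *For each value of the reference, $g(U)$ is the mean of $\varphi(I)$ under a law on pairs $I\subseteq J\subseteq U$. This law has relative entropy at most $8/\beta^2$ with respect to the law given by $J\sim Q_U$ and then $I\sim Q_J$.*
2. *For any two fixed index sets $U,U'$,*
$$
\operatorname{sd}\langle g(U),g(U')\rangle\le84\,\beta^{1/4}p^{-5/2}.
$$

Part 2 controls the noise without using (1). Part 1, together with (1), will show that reweighting barely changes the target.

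### 3.4 The forecast

Set
$$
N=n+\Bigl\lfloor\frac{\delta n}2\Bigr\rfloor,\qquad p=\frac\delta{10},\qquad h=\frac\delta6,\qquad \beta=V^{-1/5},\qquad k=\Bigl\lceil\frac{\log V}{200}\Bigr\rceil .
$$
To handle the unknown scale, we use the feature maps $\chi_b$ of the Gaussian kernels on $H$:
$$
\langle\chi_b(y),\chi_b(y')\rangle=e^{-\|y-y'\|^2/b},\qquad b\in2^{\mathbb Z}.
$$
Let $\varphi_b(I)$ be the average of $\chi_b(f(A))$ over ordered $n$-tuples $A$ with distinct indices in $I$. Put $\varphi_b(I)=0$ if $|I|<n$. Let $g_b$ be the result of (3). With $U_r=\{r+1,\dots,r+N\}$, compute
$$
T_b=\sum_{j=0}^kc_j\sum_{r=0}^{m-N}\binom Nr(1-\rho_j)^r\rho_j^{N-r}\,\langle g_b(U_0),g_b(U_r)\rangle . \tag{4}
$$
This estimates $e^{-\Delta/b}$. Let $\hat b$ be the largest $b$ with $T_b\le1/2$, and return
$$
F=-\hat b\log T_{\hat b}.
$$
Return zero if this is undefined, or if $\delta\log V$ is below an absolute constant $C_0$.

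## 4 Why the Overhead Is Necessary

The lower bound has two layers. The first is a small predictor whose variance cannot be learned from a few additional observations. For $s:\mathcal Y^K\to\{-1,0,1\}$ and a distribution $R$ on $\mathcal Y$, write $\bar s(R)=\int s\,dR^{\otimes K}$.

**Proposition 6 (Exact hiding at a fixed size).** *For integers $1\le\ell<K$, there are a finite set $\mathcal Y$, a function $s:\mathcal Y^K\to\{-1,0,1\}$, and random distributions $R_0,R_1$ on $\mathcal Y$ with the following properties.*

1. *$\mathbb ER_0^{\otimes j}=\mathbb ER_1^{\otimes j}$ for every $j\le K+\ell$.*
2. *Under every realization of $R_0$ or $R_1$, $s$ is nonzero with the same probability $\theta\ge0.9$.*
3. *For $a\in\{0,1\}$, $\mathbb E\bar s(R_a)=0$ and $\mathbb E\bar s(R_a)^2\le0.4$. Moreover,*
$$
\mathbb E\bar s(R_0)^2-\mathbb E\bar s(R_1)^2\ge ce^{-C\ell^2/K}.
$$

Taking $K=n$ would rule out only overheads of order $\sqrt n$. We instead apply $s$ to a rare class of sources, of which a corpus contains about $K$. The overhead adds only about $\delta K$ such sources. Their number is random, however, and an upward fluctuation can give the reference enough of them to distinguish $R_0$ from $R_1$.

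The second layer hides these fluctuations. The predictor ignores any class whose count exceeds a cutoff. We add many decoy classes of both types, each about twice as frequent as the true class. Decoys seldom fall below the cutoff, so they seldom affect the output. Each further observation doubles the odds that a class is a decoy. A class with $k$ observations beyond the cutoff is therefore hidden among exponentially many decoys.

With $K\asymp k/\delta$, the variance gap is at least $ce^{-Ck\delta}$, while the reference laws differ by only $e^{-ck}$. Taking $k\asymp\log V$ lets us average about $V$ independent copies, which gives (1).

## 5 Discussion and Limitations

Forecasting a concentrated disagreement does not require a second corpus or a model of the predictor. In the worst case it requires one corpus and an overhead that shrinks only logarithmically with the concentration level. A forecast that succeeds with $m\le n$ must use further structure, such as the count structure in Krishna (2026).

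**Further applications.** Other measures of disagreement fit the same definition. Encoding each predicted token as a one-hot vector gives twice the rate at which top-1 predictions differ. Taking square roots of output probabilities gives squared Hellinger distance.

**Limitations.** The exponents match up to a constant factor, which we do not determine. The forecast enumerates subsets and has poor constants, so it is not a practical procedure for neural networks. The level $V$ must be supplied, and we do not verify (1) for any neural architecture. The sharp rate relies on the exponential tails in (1); the corresponding rate under a variance bound alone remains open. The lower bound is worst-case, and its sources are very long. Finally, we count size in sources, which agrees with a chunk budget when each source supplies one chunk.

# Appendix

The entropy and concentration inequalities used below can be found in Boucheron, Lugosi and Massart (2013).

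## A Proof of the Upper Bound

### A.1 Proof of Proposition 4

The Blaschke product $\mathcal B(z)=\prod_j(z-\rho_j)/(1-\rho_jz)$ has modulus one on the unit circle. The residue theorem gives
$$
\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{z^i}{z\mathcal B(z)}\,dz
=\frac{\mathbf 1\{i=0\}}{\mathcal B(0)}+\sum_j\frac{\rho_j^i}{\rho_j\mathcal B'(\rho_j)}.
$$
The left side has modulus at most one. We have $c_j=-\mathcal B(0)/\{\rho_j\mathcal B'(\rho_j)\}$ and $|\mathcal B(0)|\le e^{-hk/2}$, which proves the error bound.

Since $1-\rho_l\rho_j\le2h$ and $|\rho_l-\rho_j|=h|l-j|/(2k)$,
$$
\sum_j|c_j|\le\sum_j\frac{(4k)^k}{j!(k-j)!}=\frac{(8k)^k}{k!}\le22^k.\qquad\square
$$

### A.2 Proof of Proposition 5

**The weights.** Let $\nu_{J,u}$ be the unique minimizer defining $\Phi(J,u)$, and let $v=v(J,u)$ be the mean of $\varphi$ under it. Define the distribution $\pi=\pi_{U,u}$ by $\pi(J)\propto Q_U(J)e^{\Phi(J,u)/\beta}$.

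The function $\Phi(J,\cdot)$ is convex, being a partial minimum of a jointly convex function. Freezing $\nu$ gives a quadratic that touches it from above at $u$. It is therefore differentiable, with gradient $2(u-v)$. Hence $\Psi(U,\cdot)$ is convex, with gradient $2(u-\mathbb E_\pi v)$. At the minimizer in (3), this gives
$$
g(U)=2u=\mathbb E_\pi v,\qquad \|u\|\le\tfrac12.
$$
Whenever $\|u\|\le1$, the choice $\nu=Q_J$ shows that $0\le\Phi\le4$. Thus
$$
\mathrm{KL}(\nu_{J,u}\|Q_J)\le4/\beta^2,\qquad \mathrm{KL}(\pi\|Q_U)\le4/\beta. \tag{5}
$$
The chain rule for relative entropy proves part 1.

**Deleting one source.** For $i\in U$, put $\varepsilon_i(u)=\Psi(U,u)-\Psi(U\setminus i,u)$. If $i\in J$, every law $\nu$ on subsets of $J\setminus i$ satisfies
$$
\mathrm{KL}(\nu\|Q_J)=\mathrm{KL}(\nu\|Q_{J\setminus i})+\log(1/p).
$$
Therefore $\Phi(J,u)\le\Phi(J\setminus i,u)+\beta^2\log(1/p)$. When $J\sim Q_U$, the set $J\setminus i$ has law $Q_{U\setminus i}$. It follows that
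$$
\varepsilon_i(u)\le\beta^2\log(1/p)\qquad\text{for every }u. \tag{6}
$$

Now let $\|u\|\le1$. Write $\xi_i=\mathbf 1\{i\notin J\}$ and $\pi_i=\mathbb E_\pi\xi_i$. The law $Q_{U\setminus i}$ is also $Q_U$ conditioned on $\xi_i=1$, so
$$
\varepsilon_i(u)=-\beta\log(\pi_i/p).
$$
By (6), $\pi_i\ge p^2$. Hence $|\varepsilon_i(u)|\le\beta|\pi_i-p|/p^2$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Pinsker's inequality and (5) then give $\sum_i(\pi_i-p)^2\le2/\beta$. Consequently
$$
\sum_i\varepsilon_i(u)^2\le2\beta p^{-4}. \tag{7}
$$

We also need the gradients
$$
\nabla\varepsilon_i(u)=2\{\mathbb E_\pi(v\mid\xi_i=1)-\mathbb E_\pi v\}=\frac{2\operatorname{Cov}_\pi(\xi_i,v)}{\pi_i}.
$$
For a unit vector $(a_i)$, put $X=\sum_ia_i(\xi_i-p)$. Hoeffding's lemma gives $\mathbb E_{Q_U}e^{tX}\le e^{t^2/8}$. Averaging over $t\sim N(0,2)$ yields $\mathbb E_{Q_U}e^{X^2}\le\sqrt2$. The variational formula for relative entropy now gives
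$$
\operatorname{Var}_\pi X\le\mathbb E_\pi X^2\le4/\beta+\log\sqrt2\le5/\beta .
$$
By Cauchy–Schwarz, every scalar function $y$ of $J$ satisfies $\sum_i\operatorname{Cov}_\pi(\xi_i,y)^2\le(5/\beta)\operatorname{Var}_\pi y$. Summing over the coordinates of $v$, and using $\|v\|\le1$, we obtain
$$
\sum_i\|\nabla\varepsilon_i(u)\|^2\le20\beta^{-1}p^{-4}. \tag{8}
$$

**Concentration of a coupled minimum.** For $0\le t\le1$, let $Z_t$ be the minimum of
$$
G_t(u,u')=\|u\|^2+\|u'\|^2+t\langle u,u'\rangle+\Psi(U,u)+\Psi(U',u').
$$
This function is 1-strongly convex, so every point $w$ satisfies
$$
G_t(w)-\tfrac12\|\nabla G_t(w)\|^2\le Z_t\le G_t(w). \tag{9}
$$
At its minimizer $w=(u,u')$, we have $4u+tu'=2\mathbb E_\pi v$ and the symmetric equation. Both components therefore have norm at most $2/3$.

Let $Z_t^{(i)}$ be the minimum after deleting $i$ from both $U$ and $U'$. Its objective is $G_t-E_i$, where $E_i(u,u')=\varepsilon_i(u)+\varepsilon_i'(u')$. Here $\varepsilon_i'$ refers to $U'$, and a term is zero if its set does not contain $i$. Apply (9) to this objective at $w$, and use (6), to get
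$$
E_i(w)\le Z_t-Z_t^{(i)}\le\min\bigl\{E_i(w)+\tfrac12\|\nabla E_i(w)\|^2,\ \kappa\bigr\},
\qquad \kappa=2\beta^2\log(1/p).
$$
Write $x=Z_t-Z_t^{(i)}$. If $x<0$, then $x^2\le E_i(w)^2$. If $x\ge0$, then $x^2\le x|E_i(w)|+\kappa\|\nabla E_i(w)\|^2/2$. In both cases,
$$
x^2\le E_i(w)^2+\kappa\|\nabla E_i(w)\|^2 .
$$
By (7) and (8),
$$
\sum_i(Z_t-Z_t^{(i)})^2\le8\beta p^{-4}+80\beta p^{-4}\log(1/p)\le88\beta p^{-5}.
$$
Since $Z_t^{(i)}$ does not depend on source $i$, the Efron–Stein inequality gives
$$
\operatorname{sd}Z_t\le10\,\beta^{1/2}p^{-5/2}.
$$

**Recovering the inner product.** Put $Y=\langle g(U),g(U')\rangle/4$. At the minimizer of $G_0$, the function $G_t$ has value $Z_0+tY$ and squared gradient norm at most $t^2/2$. By (9),
$$
tY-t^2/4\le Z_t-Z_0\le tY .
$$
Hence $\operatorname{sd}Y\le20\beta^{1/2}p^{-5/2}/t+t/4$. The choice $t=\beta^{1/4}$ proves part 2. $\square$

### A.3 Proof of Theorem 1

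If $\delta\log V<C_0$, the forecast $F=0$ satisfies the theorem for a large enough $C$. Assume that $\delta\log V\ge C_0$, with $C_0$ large. Then $V$ is large and $\delta^2n\ge C_0^2V/\log^2V$.

Two rounds of thinning leave a binomial number of the $N$ sources, with mean
$$
(1-p)^2N\ge(1+\delta/5)n-1.
$$
The binomial laws in (4) have mean at most $\delta n/4$, whereas $m-N\ge\delta n/2$. By Hoeffding's inequality, the chance of keeping fewer than $n$ sources is at most $e^{-c\delta^2n}\le e^{-\sqrt V}$. The same bound holds for each binomial tail omitted from (4).

**Reweighting preserves the target.** Consider a baseline experiment that draws $N$ sources, then $J\sim Q_{U_0}$, then $I\sim Q_J$. If $|I|\ge n$, it also selects a uniformly random ordered $n$-tuple from $I$. The selected sources are iid from $P$.

The reweighted experiment draws $(J,I)$ as in Proposition 5 instead. Its relative entropy from the baseline is at most $8V^{2/5}$. We use the standard inequality
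$$
\widetilde Q(\mathcal E)\le\frac{\mathrm{KL}(\widetilde Q\|Q)+\log2}{\log\{1/Q(\mathcal E)\}}. \tag{10}
$$

Run two independent copies, selecting corpora $A$ and $B$. Call the outcome bad if a selection fails or if $|D_{A,B}/\Delta-1|>V^{-1/4}$. By (1), its baseline probability is at most $4e^{-\sqrt V}$. By (10), its reweighted probability is $O(V^{-1/10})$.

The quantity $\|\mathbb Eg_b(U_0)\|^2$ is the reweighted mean of $e^{-D_{A,B}/b}$, counted as zero when a selection fails. On good outcomes, $|e^{-D_{A,B}/b}-e^{-\Delta/b}|\le V^{-1/4}$, because $\sup_{x\ge0}xe^{-x/2}<1$. Thus, uniformly in $b$,
$$
\|\mathbb Eg_b(U_0)\|^2=e^{-\Delta/b}+O(V^{-1/10}). \tag{11}
$$

**Error at a fixed bandwidth.** The vector $g_b(U)$ is a symmetric function of the sources in $U$. After taking expectations, the inner sum in (4) therefore equals (2) at $\rho_j$, apart from the omitted tail. Our parameters satisfy $22^k=O(V^{1/50})$ and $e^{-hk/2}\le V^{-\delta/2400}$. Proposition 4 and (11) give
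$$
\mathbb ET_b=e^{-\Delta/b}+O(V^{-\delta/2400}).
$$
Since $1/p=O(\log V)$, Proposition 5 bounds the standard deviation of each inner product in (4) by $O(V^{-1/25})$. Hence $\operatorname{sd}T_b=O(V^{-1/50})$.

There are $O(\log V)$ dyadic bandwidths in $[\Delta/2,V\Delta]$. Apply Chebyshev's inequality with deviation $V^{-1/100}$ and take a union bound. Outside an event of probability $O(V^{-1/100})$, all these bandwidths satisfy
$$
|T_b-e^{-\Delta/b}|\le CV^{-\delta/2400}\le\tfrac1{20}. \tag{12}
$$
The last inequality holds because $C_0$ is large.

**Large bandwidths.** By (1) and Fubini's theorem, there is a point $y\in H$ with
$$
\Pr\{\|f(A)-y\|^2>2\Delta\}\le2e^{-\sqrt V}.
$$
Let $\zeta_b(U)$ be the reweighted probability, given the sources, that the selection from $U$ fails or lands in this event. For $b\ge V\Delta$,
$$
\|g_b(U)-\chi_b(y)\|\le2V^{-1/2}+2\zeta_b(U).
$$
The entropy bound holds for each value of the sources, so (10) remains valid when $b$ is chosen as a function of them. Maximizing over finitely many $b$ and passing to the limit gives $\mathbb E\sup_b\zeta_b(U_r)=O(V^{-1/10})$ for every $r$. Therefore
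$$
\mathbb E\sup_{b\ge V\Delta}\Bigl|T_b-\sum_jc_j\Bigr|=O(V^{1/50-1/10}).
$$
Proposition 4 with $i=0$ gives $|\sum_jc_j-1|\le1/20$. By Markov's inequality, $T_b>1/2$ for all $b\ge V\Delta$, outside an event of probability $O(V^{-2/25})$.

**Conclusion.** Work outside the two exceptional events. The dyadic bandwidth in $(\Delta/2,\Delta]$ has $T_b<1/2$, and every $b\ge2\Delta$ has $T_b>1/2$. Thus $\Delta/2<\hat b<2\Delta$. Taking logarithms in (12) gives
$$
F/\Delta=1+O(V^{-\delta/2400}).
$$
Finally, (1) with $t=V^{-1/4}$ lets us replace $\Delta$ by $D_{A,B}$. $\square$

## B Proof of the Lower Bound

### B.1 Proof of Proposition 6

**Matching moments.** Coppersmith and Rivlin (1992) prove the following. If a real polynomial of degree at most $\ell\le K-1$ is bounded by one in absolute value on $\{1,\dots,K\}$, then it is bounded by $Ce^{C\ell^2/K}$ on $[1,K]$.

By the extremal property of Chebyshev polynomials, passing from $[1,K]$ to the point zero costs a factor of at most $e^{2\ell/\sqrt{K-1}}$. Evaluation at zero therefore has norm at most $\Gamma=Ce^{C\ell^2/K}$ with respect to the maximum norm on $\{1,\dots,K\}$. By duality, there are weights with $w_0=-1$ and $\sum_{i=1}^K|w_i|\le\Gamma$ such that
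$$
\sum_{i=0}^Kw_i\psi(i)=0\qquad\text{for every polynomial }\psi\text{ of degree at most }\ell .
$$
Let $\Sigma=\sum_iw_i^+=\sum_iw_i^-$, so that $1\le\Sigma\le\Gamma$. The probability vectors
$$
W^0_i=\frac{|w_i|}{2\Sigma},\qquad W^1_i=\frac{w_i^+}{\Sigma}
$$
differ by $w/(2\Sigma)$, so their first $\ell$ moments agree. Also $W^1_0=0$ and $1/(2\Gamma)\le W^0_0\le1/2$.

**A Gaussian table.** Take a large integer $L$ and independent standard normal variables $z_T$ indexed by subsets of $\{1,\dots,L\}$. For $a\in\{0,1\}$ and each $K$-subset $I$, put
$$
Y_I=\sum_{T\subseteq I}\Bigl\{W^a_{|T|}\Big/\tbinom K{|T|}\Bigr\}^{1/2}z_T .
$$
If $|I\setminus I'|=r$, then
$$
\mathbb EY_IY_{I'}=\sum_iW^a_i\frac{\binom{K-r}i}{\binom Ki}=\sum_iW_i^a\frac{\binom{K-i}r}{\binom Kr}.
$$
The last ratio is a polynomial of degree $r$ in $i$. The covariance is therefore independent of $a$ when $r\le\ell$. Each $Y_I$ has variance one, and disjoint sets have covariance $W_0^a$.

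**Storing the table in the sources.** Independently for each $I$, choose signs $(\sigma_{I,x})_{x\in I}$ uniformly subject to their product being $\operatorname{sign}Y_I$. Let $R_a$ be uniform on the $L$ symbols
$$
\bigl(x,(\sigma_{I,x})_{I\ni x}\bigr),\qquad x=1,\dots,L .
$$
Let $\mathcal Y$ contain all possible symbols of this form. If $K$ symbols have distinct indices, forming a set $I$, define $s$ as the product of their signs for $I$. Otherwise put $s=0$.

A sample of at most $K+\ell$ symbols reveals an index set $X$ of at most that size. Any two $K$-subsets of $X$ satisfy $|I\setminus I'|\le\ell$, so the law of $(Y_I)_{I\subseteq X}$ does not depend on $a$. For $I\not\subseteq X$, the revealed signs are uniform and independent of everything else revealed. This proves part 1.

The chance $\theta$ of distinct indices depends only on $K$ and $L$, and it tends to one as $L\to\infty$. Symmetry gives $\mathbb E\bar s(R_a)=0$. Two independent $K$-tuples are disjoint with probability tending to one, so the arcsine formula for Gaussian signs gives
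$$
\mathbb E\bar s(R_a)^2\longrightarrow\tfrac2\pi\arcsin W_0^a .
$$
This limit is zero for $a=1$ and lies in $[1/(\pi\Gamma),1/3]$ for $a=0$. A sufficiently large $L$ gives parts 2 and 3. $\square$

### B.2 Proof of Theorem 2

**Parameters.** Set
$$
d=\lceil128V\rceil,\qquad k=\lceil10\log d\rceil,\qquad \lambda=\frac{k}{4\max\{\delta,1/k\}},\qquad q=\frac\lambda n,\qquad q'=\frac{2q}{1+q},
$$
$$
K=\lfloor\lambda-2\sqrt\lambda\rfloor,\qquad K'=\lceil\lambda+2\sqrt\lambda\rceil,\qquad \ell=K'-K+k .
$$
For $\delta_0\le1/40$ and large $V_0$, we have $10k\le\lambda\le k^2/4<n$ and $\ell<\lambda/2\le K$. Moreover, $\ell^2/K\le C(1+\delta\log V)$. Proposition 6 therefore applies with a gap of at least $cV^{-C\delta}$.

At count $j$, the likelihood ratio of $\operatorname{Bin}(t,q)$ to $\operatorname{Bin}(t,q')$ is
$$
\Lambda_t(j)=2^{-j}(1+q)^t .
$$
Put $M=\lceil\Lambda_n(K')/4\rceil$.

**Predictor and populations.** A source is a $d\times M$ array whose entries are blank or belong to $\mathcal Y$. For each row $z$, the predictor counts the nonblank entries of each column across its $n$ sources. If exactly one column has a count in $[K,K']$, it selects that column and lets $f_z$ be the value of $s$ on its first $K$ symbols. Otherwise $f_z=0$. Its output is $f=d^{-1/2}(f_1,\dots,f_d)$.

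For each hypothesis $a\in\{0,1\}$, we draw a population at random. Given the population, all entries of a source are independent. Their laws are chosen independently for each row:

- One uniformly random column is the *true column*. Its entry is nonblank with probability $q$, and its symbols follow a realization of $R_a$.
- Every other column is a *decoy*. Its entry is nonblank with probability $q'$. Its symbols follow an independent realization of $R_0$ or $R_1$, with the type chosen by a fair coin.

**The disagreements differ.** By Chebyshev's inequality, the true column has a count in $[K,K']$ with probability at least $3/4$. Since $\Lambda_n$ is decreasing, a decoy has count at most $K'$ with probability at most $1/\Lambda_n(K')$. The chance that some decoy in the row does so is at most $1/4$. The true column is therefore selected with probability $\omega_*\ge9/16$.

Condition on the position of the true column. Let $\omega_w$ be the selection probability of column $w$, which does not depend on $a$ or on the symbol laws. Let $\bar s_w$ be the mean of $s$ in that column. These means are independent and centered. Averaging over the population and both corpora gives
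$$
\Delta_a:=\mathbb E\{f_z(A)-f_z(B)\}^2=2\Bigl(\theta\sum_w\omega_w-\sum_w\omega_w^2\,\mathbb E\bar s_w^2\Bigr).
$$
Only the term of the true column depends on $a$. Proposition 6 yields
$$
\Delta_0,\Delta_1\ge\tfrac12,\qquad G:=\Delta_1-\Delta_0\ge cV^{-C\delta}. \tag{13}
$$
Decrease $\delta_0$ if necessary so that $G\ge cV^{-1/4}$.

**The disagreements concentrate.** Given the population, $D_{A,B}$ is an average of $d$ independent variables in $[0,4]$. If its mean $\Delta$ is at least $1/4$, Hoeffding's inequality gives
$$
\Pr\{|D_{A,B}/\Delta-1|>t\}\le2e^{-dt^2/128}\le2e^{-Vt^2}.
$$
Under either hypothesis, $\Delta$ is an average of $d$ iid variables in $[0,2]$ with mean at least $1/2$. The drawn pair $(f,P)$ is therefore $V$-concentrated except with probability $e^{-d/32}$.

The rows are also iid when the population is averaged out. Under hypothesis $a$, it follows that
$$
\Pr\{|D_{A,B}-\Delta_a|>G/4\}\le2e^{-dG^2/128}\le2e^{-c\sqrt V}. \tag{14}
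$$

**The references are indistinguishable.** Fix a row. Let $\mathsf S_a$ be the law of the $m$ reference entries in the true column, averaged over populations. Let $\mathsf J$ be the corresponding law for a decoy, and put $r=d(\mathsf S_0-\mathsf S_1)/d\mathsf J$.

Given the positions of $j$ nonblank entries, the symbols have law $\mathbb ER_a^{\otimes j}$ under $\mathsf S_a$. Under $\mathsf J$, their law is the average of these two laws. Thus $|r|\le2\Lambda_m(j)$. By Proposition 6, $r=0$ when $j\le K+\ell=K'+k$. Hence $\mathbb E_{\mathsf J}r=0$ and
$$
\mathbb E_{\mathsf J}r^2\le4\sum_{j>K'+k}\Pr\{\operatorname{Bin}(m,q)=j\}\,\Lambda_m(j)\le4\Lambda_m(K'+k).
$$
Let $X_1,\dots,X_M$ be the columns of the row. With respect to $\mathsf J^{\otimes M}$, the two densities of the row differ by $M^{-1}\sum_wr(X_w)$. By Cauchy–Schwarz, their total variation distance is at most
$$
\Bigl\{\frac{\Lambda_m(K'+k)}M\Bigr\}^{1/2}
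\le2\bigl\{2^{-k}(1+q)^{m-n}\bigr\}^{1/2}
\le2\bigl\{2^{-k}e^{k/4}\bigr\}^{1/2}
\le2e^{-k/5}.
$$
Here we used $q(m-n)\le\delta\lambda\le k/4$. Summing over the $d$ independent rows, the two reference laws have total variation distance at most $2/d$.

**Conclusion.** Given a forecast $F$, guess the hypothesis $a$ for which $\Delta_a$ is closest to $F$. Under at least one hypothesis, the guess is wrong with probability at least $1/2-1/d$.

Since $D_{A,B}\le4$, the guess is right whenever $|D_{A,B}-\Delta_a|\le G/4$ and the relative error is at most $G/20$. Subtract the probability in (14) and the probability of drawing a pair that is not $V$-concentrated. For large $V_0$, some $V$-concentrated pair then has relative error above $G/20$ with probability at least $1/3$. With (13), this proves the theorem. $\square$

### B.3 Proof of Corollary 3

For sufficiency in part 1, apply Theorem 1 after discarding any reference sources beyond $2n$. For necessity, suppose that $(m-n)\log V/n$ is bounded above along a subsequence. Put $\delta=\max\{0,(m-n)/n\}$. Along that subsequence, $\delta\to0$ and $V^{-C\delta}$ stays bounded away from zero, so Theorem 2 rules out consistency.

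For part 2, take the constant $c$ in the range of $\gamma$ sufficiently small. This forces $V$ to be large. Theorem 1 gives error at most $\gamma$ with probability $3/4$ for some $\delta\le C\log(1/\gamma)/\log V\le1$. For a small absolute $c'>0$, Theorem 2 applies at $\delta=c'\log(1/\gamma)/\log V\le\delta_0$ and gives error above $\gamma$ with probability at least $1/3$. $\square$
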